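\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xo}{\mathcal{X}^{\circ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}

\begin{document}

\title[Chaos from capped proportional imitation]{Capped proportional imitation of high intensity is chaotic at every step size in anti-coordination games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bielawski, Cholewa and Falniowski proved that every $2\times2$ anti-coordination game admits a revision protocol, built for that game, which is Li--Yorke chaotic at some large step size $\delta$. We show that one monotone rule suffices: proportional imitation with intensity $\beta$ and with the imitation probability capped at one. We consider random matching in a game with any number of strategies, a strictly concave potential and an interior equilibrium. For every $\delta\in(0,1]$ and all $\beta$ above a bound depending on the game and on $\delta$, the equilibrium is repelling, all periods occur, and the dynamics is Li--Yorke chaotic. If $\delta$ does not exceed a game-dependent bound, equal to $1$ for two strategies, the chaos is also observable: almost every orbit has a positive Lyapunov exponent, and no trajectory attracts a set of positive measure. For two strategies we locate the onset of chaos up to a factor $1+O(\delta)$, and show that for large $\beta$ almost every pair of states is a Li--Yorke pair. Finally, in a $2\times2$ anti-coordination game, innovative protocols given by a single continuous nondecreasing function of the payoff gain can be chaotic if and only if the equilibrium is not the even split.
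\end{abstract}

\maketitle

\section{Introduction}

A standard argument for Nash equilibrium is that a population of myopic agents will find it. Revision protocols make this argument precise: they specify how an agent reacts on learning that another strategy pays more \cite{San}. The argument is strongest in games with a strictly concave potential, where in continuous time every switch to a better strategy raises the potential. In discrete time a positive fraction $\delta$ of the population revises at once, and the population can overshoot.

Bielawski, Cholewa and Falniowski \cite[Theorem~1]{BCF} showed that overshooting can produce chaos. For every $2\times2$ anti-coordination game they found a protocol and a step $\delta$ for which the equilibrium is repelling, all periods occur, and the dynamics is Li--Yorke chaotic. Their protocols are fitted to the game and in general treat the two strategies differently. The step is close to the largest one for which the dynamics is defined. They also point out that Li--Yorke chaos may be confined to a null set of initial states. This leaves the following question.

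\begin{center}\it
Can one simple rule of comparison produce chaos in all anti-coordination games,\\ from almost all initial states, even when very few agents revise at a time?
\end{center}

\head{Our contributions.}
The answer is yes, provided that agents react strongly enough to small payoff differences. The rule is to sample another agent and copy her with probability $\min\{1,\beta\cdot\text{gain}\}$ if the gain is positive. We call a matrix game with any number of strategies an anti-coordination game if it has a strictly concave potential and an interior equilibrium. For two strategies this is the class studied in \cite{BCF}.

Theorem~\ref{thm:main} gives all the conclusions of \cite[Theorem~1]{BCF} for this rule, in every such game, for every $\delta\in(0,1]$ and all sufficiently large $\beta$. It also shows that the chaos is seen from almost every initial state. This second assertion holds for all $\delta\in(0,1]$ with two strategies, or with parallel links whose costs are proportional to their loads. In the remaining games we prove it for all sufficiently small $\delta$.

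For two strategies, Theorem~\ref{thm:two} gives explicit bounds in terms of a normalized intensity $K$, proportional to $\delta\beta$. All interior orbits converge if $K<2-\delta$. If $K>2+3\delta$, the dynamics is uniformly expanding on an absorbing interval, so there are no periodic windows. For large $K$, almost every pair of states is a Li--Yorke pair.

Theorem~\ref{thm:innov} concerns innovative protocols with two strategies whose switch rate is one continuous nondecreasing function of the gain. None of them is chaotic if the equilibrium is the even split. In every other game the capped version of Smith's protocol is observably chaotic for all small $\delta$ and an explicit range of $K$.

\head{Related work.}
The closest work is \cite{BCF}. Besides the theorem above, it proves chaos for proportional imitation modified by two game-dependent multipliers, and it truncates one of the two rates to make the equilibrium repelling. The idea of truncating the rates is thus taken from there. Without a cap, proportional imitation \cite{Hel,Sch} behaves differently. Falniowski and Mertikopoulos \cite{FM} showed that it is Li--Yorke chaotic for large steps when the equilibrium is close to the even split, but converges at every admissible step when one equilibrium share is below $1/3$.

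For multiplicative weights, Li--Yorke chaos in congestion games was proved in \cite{PPP,CFMP}. Bielawski et al.\ \cite{BCFMP} recently studied the natural measures of that dynamics with two strategies. Depending on the parameters they find absolutely continuous measures or attracting cycles. For a rational equilibrium and a large learning rate, a cycle attracts almost every orbit \cite[Lemma~5.1]{BCFMP}. Bischi and Merlone \cite{BM} studied binary choices with saturating switch rates of innovative type. The limit of infinite intensity in their model has stable cycles \cite{BGM}. Chaos without periodic windows in piecewise smooth maps is known as robust chaos \cite{BYG}.

Our proofs use three known ideas. The horseshoe is modeled on Marotto's snap-back repellers \cite{Mar}. Measuring volume in logarithmic coordinates follows Cheung and Piliouras \cite{CP}, who did so for multiplicative weights in zero-sum games. With two strategies, the resulting expansion is an instance of the fact that maps with negative Schwarzian derivative expand the hyperbolic metric \cite{dMvS}.

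Section~\ref{sec:set} describes the model and Section~\ref{sec:tools} the dynamical tools. Sections~\ref{sec:main}--\ref{sec:innov} state the three theorems and outline their proofs. The details are in the appendices.

\section{Settings}\label{sec:set}

A continuum of agents chooses from $\A=\{1,\dots,m\}$, where $m\ge2$. Let $\X\subset\R^m$ be the simplex of population states, $\Xo$ its relative interior, and $T=\{v\in\R^m:\sum_iv_i=0\}$. Under random matching with payoff matrix $M$, the payoff vector at $x$ is $u(x)=Mx$. For $D\subset\A$ we write $x_D=\sum_{i\in D}x_i$, and $\one_D$ is the indicator vector of $D$. We call $D$ \emph{proper} if $\emptyset\ne D\ne\A$. Null sets and the words ``almost every'' refer to Lebesgue measure on $\X$.

\head{Game.}
An \emph{anti-coordination game} is a matrix $M$ such that
\begin{enumerate}[(G1)]
\item $\langle v,v'\rangle:=-v\cdot Mv'$ is symmetric and positive definite on $T$;
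\item there is a Nash equilibrium $p\in\Xo$.
\end{enumerate}
Distances and balls refer to the norm $\|\cdot\|$ of this inner product. Since $Mp$ is a constant vector, we have $v\cdot u(x)=-\langle v,x-p\rangle$ for $v\in T$. Thus $-\frac12\|x-p\|^2$ is a potential. An example is a diagonal matrix with negative diagonal entries, which describes parallel links with costs proportional to their loads.

For $m=2$ and $M=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$, conditions (G1) and (G2) say exactly that $a<c$ and $d<b$. In this case we identify a state with its first coordinate, so that
\[
u_1(x)-u_2(x)=\kappa(p-x),\qquad \kappa=c-a+b-d,\qquad p=(b-d)/\kappa .
\]

\head{Revision protocols.}
A protocol specifies the rate $\rho_{ij}(x)$ at which a revising agent moves from $i$ to $j$. \emph{Capped proportional imitation} with intensity $\beta>0$ is
\begin{equation}\label{CPI}\tag{CPI}
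\rho_{ij}(x)=x_jr_{ij}(x),\qquad r_{ij}(x)=\min\{1,\beta[u_j(x)-u_i(x)]_+\}.
\end{equation}
The rates $r_{ij}$ are Lipschitz, and $u_j\ge u_i$ holds if and only if $r_{kj}-r_{jk}\ge r_{ki}-r_{ik}$ for all $k$. So the protocol is imitative in the sense of \cite{BCF}. Its innovative counterpart, which we use only for $m=2$, is the capped version of Smith's pairwise comparison protocol \cite{Smi}:
\begin{equation}\label{CPC}\tag{CPC}
\rho_{ij}(x)=\min\{1,\beta[u_j(x)-u_i(x)]_+\}.
\end{equation}
In both protocols, increasing $\beta$ is the same as scaling up the payoffs.

\head{Dynamics.}
With step size $\delta$, the state is updated by
\begin{equation}\label{eq:inout}
F_i(x)=x_i+\delta\sum_{j\ne i}\big(x_j\rho_{ji}(x)-x_i\rho_{ij}(x)\big).
\end{equation}
For the capped protocols we take $\delta\in(0,1]$, the fraction of agents who revise in one period. Put $\sigma(s)=\max\{-1,\min\{1,s\}\}$. Under \eqref{CPI},
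\begin{equation}\label{eq:F}
F(x)=x+\delta\sum_{i<j}x_ix_j\,\sigma\big(\beta(u_i(x)-u_j(x))\big)(e_i-e_j).
\end{equation}
We have $x_i^2\le F_i(x)\le 2x_i$, so $F$ preserves $\X$ and $\Xo$ for every $\beta$. The increasing homeomorphism
\[
g(s)=s+\delta s(1-s)
\]
of $[0,1]$ describes the growth of a group of strategies that is well ahead of the rest:
\begin{equation}\label{eq:g}
F(x)_D=g(x_D)\quad\text{if }\beta(u_i(x)-u_j(x))\ge1\text{ for all }i\in D,\ j\notin D .
\end{equation}

\section{Tools from discrete-time dynamical systems}\label{sec:tools}

Let $F\colon\X\to\X$ be continuous. A fixed point is \emph{repelling} if it has a neighborhood such that the orbit of every other point of the neighborhood leaves it. A point of period $n$ is repelling if it is so for $F^n$. A pair $(x,x')$ is a \emph{Li--Yorke pair} if
\[
\liminf_{n\to\infty}\|F^n(x)-F^n(x')\|=0<\limsup_{n\to\infty}\|F^n(x)-F^n(x')\| .
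\]
The map is \emph{Li--Yorke chaotic} if there is an uncountable set in which any two distinct points form such a pair. A set is \emph{absorbing} if every orbit starting in $\Xo$ stays in it from some time on.

We call $F$ \emph{observably chaotic} if there are $\chi,\varepsilon>0$ such that:
\begin{enumerate}[(O1)]
\item at almost every $x$ all iterates are differentiable, and $\liminf_n\frac1n\log\|DF^n(x)\|\ge\chi$;
\item for every sequence $(z^n)$ in $\X$, almost every $x$ satisfies $\limsup_n\|F^n(x)-z^n\|\ge\varepsilon$.
\end{enumerate}
Condition (O2) says that any given forecast almost surely fails infinitely often. In particular, no periodic orbit attracts a set of positive measure.

An \emph{acip} is an absolutely continuous invariant probability measure. A point is \emph{generic} for a measure if the empirical distributions of its orbit converge weakly to that measure. We use the following published results.

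\begin{enumerate}[(F1)]
\item A continuous self-map of a compact metric space with positive topological entropy is Li--Yorke chaotic \cite{BGKM}. The entropy of a continuous piecewise monotone interval map is the exponential growth rate of the number of laps (maximal intervals of monotonicity) of its iterates \cite{MS}.
\item Let $f$ be a continuous self-map of a compact interval. If $f^3(y)\ge y>f(y)>f^2(y)$ for some $y$, then $f$ has all periods and is Li--Yorke chaotic \cite{LY75}. If $f$ has no orbit of period two, then every orbit converges to a fixed point \cite{Cop}.
\item Let $f$ be a self-map of a compact interval with finitely many pieces, each extending to a $C^2$ function on the closure of its domain. Suppose that $\inf|(f^N)'|>1$ for some $N$. Then $f$ has finitely many ergodic acips, and almost every point is generic for one of them. If, moreover, every nondegenerate subinterval is mapped onto the whole interval by some iterate, then the acip is unique, mixing and equivalent to Lebesgue measure \cite{LaY,LY78,HK,Liv}.
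\end{enumerate}

All our results on observable chaos come from the following criterion.

\begin{proposition}\label{prop:crit}
Let $F\colon\X\to\X$ be Lipschitz, and a local $C^1$ diffeomorphism outside a closed null set $Z$. Let $C$ be a compact convex absorbing set with nonempty interior, and let $\nu$ be a measure on $C$ with a positive continuous density. Suppose that there are $N\ge1$, $\varepsilon>0$ and $\theta\in(0,1)$ such that
\begin{equation}\label{eq:crit}
\nu\big(C\cap U\cap F^{-N}(Y)\big)\le\theta\,\nu(Y)
\end{equation}
for every ball $U$ of radius $\varepsilon$ and every Borel set $Y\subset C$. Then $F$ is observably chaotic.
\end{proposition}

\begin{proof}
Preimages of null sets are null. Hence almost every orbit avoids $Z\cup\partial C$ and eventually stays in $\intr C$. Apply \eqref{eq:crit} with $Y$ the $F^N$-image of a small neighborhood of a sufficiently late point of such an orbit. It follows that the Jacobian of $F^N$ with respect to $\nu$ is at least $1/\theta$ at that point. The density of $\nu$ is bounded above and below, and $DF$ is bounded. So the chain rule gives
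\[
\liminf_n\tfrac1n\log|\det DF^n(x)|\ge\tfrac1N\log(1/\theta).
\]
Since $|\det DF^n|\le\|DF^n\|^{m-1}$, this proves (O1).

Now fix $(z^n)$ and $n_0$. Consider the points $x$ such that $F^{jN}(x)$ lies in $C$ and within $\varepsilon$ of $z^{n_0+jN}$ for $j=0,\dots,k$. By $k$ applications of \eqref{eq:crit}, they form a set of measure at most $\theta^k\nu(C)$. The intersection of these sets over $k$ is null, and so is its preimage under $F^{n_0}$. Taking the union over $n_0$ proves (O2).
\end{proof}

Let $m=2$, and let $F$ be continuous with finitely many nonconstant polynomial pieces. An \emph{expanding trap} is a compact absorbing interval $I\subset(0,1)$ such that $F(I)\subset\intr I$ and, for some $N$, $\inf|(F^N)'|>1$ on $I$ outside a finite set.

\begin{proposition}\label{prop:trap}
If $F$ has an expanding trap, then it is observably chaotic and Li--Yorke chaotic, all its periodic points in $(0,1)$ are repelling, and almost every point is generic for one of finitely many ergodic acips.
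\end{proposition}

\begin{proof}
Replacing $N$ by a multiple, assume that $|(F^N)'|\ge3$ on $I$ outside a finite set. A sufficiently short interval meets at most two laps of $F^N|_I$. So \eqref{eq:crit} holds with $C=I$, Lebesgue measure and $\theta=2/3$. The map $F^{jN}|_I$ has at least $3^j$ laps, so (F1) gives Li--Yorke chaos. A point of period $n$ in $(0,1)$ lies in $\intr I$, and near it $F^{nN}$ at least triples the distance to it. The last claim follows from (F3), because $I$ is absorbing and preimages of null sets are null.
\end{proof}

\section{Chaos for imitative dynamics with any number of strategies}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Consider an anti-coordination game with $m\ge2$ strategies, and let $F$ be the dynamics induced by \eqref{CPI}.
\begin{enumerate}[\rm(a)]
\item For every $\delta\in(0,1]$ and all sufficiently large $\beta$, the equilibrium $p$ is repelling, $F$ has periodic orbits of every period, and $F$ is Li--Yorke chaotic. Its topological entropy is at least $\log\frac{1+\sqrt5}2$.
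\item There is $\delta_0\in(0,1]$, depending only on the game, such that for every $\delta\in(0,\delta_0]$ and all sufficiently large $\beta$ the map $F$ is observably chaotic. One can take $\delta_0=1$ if $m=2$, or if $M$ is diagonal with negative diagonal entries.
\end{enumerate}
The lower bounds on $\beta$ depend on the game and on $\delta$.
\end{theorem}

\begin{remark}
The dependence of $\beta$ on $\delta$ cannot be removed. By Theorem~\ref{thm:two}(a) below, chaos with two strategies requires $\beta$ to be at least of order $1/\delta$.
\end{remark}

\subsection{Skeleton of the proof of Theorem~\ref{thm:main}}
There are four steps. The auxiliary results are proved in Appendix~\ref{app:main}.

\head{Step 1. A state from which the population can return to equilibrium.}
For large $\beta$, the image of a small neighborhood of $p$ fills most of the polytope $\{z: z_D<g(p_D)\text{ for all proper }D\}$. We look for a state in this polytope near which some point is mapped back to $p$.

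Define a linear map $Q\colon\R^m\to T$ by $\langle v,Qw\rangle=-v\cdot w$ for all $v\in T$. Its kernel consists of the constant vectors, and
\begin{equation}\label{eq:Q}
M(p+Qw)-w\ \text{ is a constant vector for every }w\in\R^m.
\end{equation}
Put $\zeta_D=Q\one_D$.

\begin{lemma}\label{lem:y}
For every $\delta\in(0,1]$ there are a proper set $E$ and $\tau_*>0$ such that $y=p+\tau_*\zeta_E$ lies in $\Xo$ and
\begin{enumerate}[\rm(i)]
\item $p_E=g(y_E)$, and $p_D<g(y_D)$ for every proper $D\ne E$;
\item $y_D<g(p_D)$ for every proper $D$.
\end{enumerate}
\end{lemma}

\head{Step 2. A horseshoe.}
The population can stay near $p$, move from near $p$ to near $y$, and move back. These moves can be concatenated freely.

\begin{proposition}\label{prop:horse}
For every $\delta\in(0,1]$ there are disjoint closed balls $U_0,U_1\subset\Xo$, centered at $p$ and $y$, with the following property for all sufficiently large $\beta$. For every $n$-periodic sequence $(s_t)$ of zeros and ones without two consecutive ones, there is $x$ with $F^n(x)=x$ and $F^t(x)\in U_{s_t}$ for all $t\ge0$.
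\end{proposition}

\head{Step 3. Expansion of volume.}
The hyperplanes $\beta(u_i-u_j)=\pm1$ cut $\Xo$ into at most $3^{m(m-1)/2}$ open convex \emph{cells}. On each cell $F$ is a polynomial map. A cell is \emph{saturated} if $\beta|u_i-u_j|>1$ on it for all $i\neq j$. Let $\nu$ be the measure on $\Xo$ with density $1/\prod_ix_i$. The Jacobian of $F$ with respect to $\nu$ is
\[
J(x)=|\det DF(x)|\prod_i\frac{x_i}{F_i(x)},
\]
where $DF(x)$ acts on $T$.

\begin{lemma}\label{lem:jac}
Let $\delta\in(0,1]$.
\begin{enumerate}[\rm(i)]
\item On every saturated cell, $F$ is injective and $J(x)\ge1+\frac{\delta^2}4\sum_{i<j}x_ix_j$.
\item Let $C\subset\Xo$ be a compact convex neighborhood of $p$, and let $\Lambda>1$. For all sufficiently large $\beta$ and every unsaturated cell $P$, the map $F$ is injective on $P\cap C$ and $J\ge\Lambda$ there.
\item For all sufficiently large $\beta$, the point $p$ is repelling and $F$ is a local $C^1$ diffeomorphism outside a closed null set.
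\end{enumerate}
\end{lemma}

Part (i) explains why a small step does not restore order. Imitation expands $\nu$ wherever all comparisons are clear-cut, however small $\delta$ is.

\head{Step 4. Orbits stay away from the boundary.}

\begin{lemma}\label{lem:abs}
There are $\delta_0\in(0,1]$, $\beta_0>0$ and a compact convex neighborhood $C\subset\Xo$ of $p$ which is absorbing whenever $\delta\le\delta_0$ and $\beta\ge\beta_0$. One can take $\delta_0=1$ in the two cases named in Theorem~\ref{thm:main}(b).
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The fixed point $p$ is repelling by Lemma~\ref{lem:jac}(iii). For $n\ge2$, Proposition~\ref{prop:horse} applied to the repeated word $0^{n-1}1$ gives an orbit of least period $n$. The number of admissible $n$-periodic sequences is the trace of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)^n$. Orbits corresponding to distinct sequences are at least $\dist(U_0,U_1)$ apart at some time $t<n$. This gives the entropy bound, and (F1) gives Li--Yorke chaos.

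(b) Take $\delta_0$ and $C$ from Lemma~\ref{lem:abs}, and fix $\delta\le\delta_0$. By Lemma~\ref{lem:jac}(i) there is $\lambda>1$, independent of $\beta$, such that $J\ge\lambda$ at all points of $C$ in saturated cells. Choose $\Lambda$ so large that
\[
\theta:=\lambda^{-1}+3^{m(m-1)/2}\Lambda^{-1}<1,
\]
and let $\beta$ be large enough for Lemmas~\ref{lem:jac} and~\ref{lem:abs}.

Two distinct saturated cells are at positive distance, because some function $\beta(u_i-u_j)$ exceeds $1$ on one of them and is below $-1$ on the other. So for small $\varepsilon$ a ball of radius $\varepsilon$ meets at most one saturated cell. Changing variables on each cell separately gives \eqref{eq:crit} with $N=1$, and Proposition~\ref{prop:crit} applies.
\end{proof}

\section{The onset of chaos with two strategies}\label{sec:two}

For $m=2$ the relevant parameter is
\begin{equation}\label{eq:K}
K=\delta\beta\kappa\omega,\qquad\text{where }\omega=p(1-p).
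\end{equation}
Under \eqref{CPI} we have $F'(p)=1-K$, so the equilibrium loses stability at $K=2$. For small $\delta$, chaos follows almost at once and persists for all larger $K$.

\begin{theorem}\label{thm:two}
Consider a $2\times2$ anti-coordination game, let $\delta\in(0,1]$, and let $F$ be induced by \eqref{CPI}.
\begin{enumerate}[\rm(a)]
\item If $K<2-\delta$, then every orbit in $(0,1)$ converges to $p$.
\item If $K>2+3\delta$, then $I=[p-\delta\omega,p+\delta\omega]$ is an expanding trap, so all the conclusions of Proposition~\ref{prop:trap} hold.
\item If $K\ge5/(\delta\omega)^2$, then $F$ has a unique acip. This measure is mixing, its support is an interval around $p$, and almost every point is generic for it. Almost every pair in $[0,1]^2$ is a Li--Yorke pair.
\end{enumerate}
\end{theorem}

The fluctuations have amplitude at most $\delta\omega$. This is how chaos at every step size is compatible with convergence in the continuous-time limit.

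\subsection{Skeleton of the proof of Theorem~\ref{thm:two}}
Put $k=\beta\kappa$ and $s(x)=\sigma(k(p-x))$, so that
\[
F(x)=x+\delta x(1-x)s(x).
\]
We work in the coordinate $\ell(x)=\log\frac x{1-x}$. Since $F=x(1+\delta(1-x)s)$ and $1-F=(1-x)(1-\delta xs)$, the derivative of $F$ in this coordinate is
\begin{equation}\label{eq:logit}
\frac{F'(x)\,x(1-x)}{F(x)(1-F(x))}
=\frac{A(x)+\delta x(1-x)s'(x)}{A(x)-\delta^2x(1-x)s(x)^2},
\qquad A(x)=1+\delta(1-2x)s(x).
\end{equation}
Where the cap binds, $s'=0$ and this ratio exceeds $1$. Where it does not bind, the ratio is below $-1$ as soon as $K>2+3\delta$. For large $K$ the expansion outweighs the loss of length at a fold, so every subinterval grows until it contains both turning points. The estimates are in Appendix~\ref{app:two}.

\begin{remark}
The limit $\beta=\infty$ is the discontinuous rule ``imitate if better'' (see \cite{Sch}), for which $s(x)=\sgn(p-x)$. The first paragraph of Appendix~\ref{app:two} and the estimate \eqref{eq:outer} apply to it without change. So, by (F3), under this parameter-free rule almost every orbit is generic for an acip and has Lyapunov exponent at least $\log(1+\delta^2\omega^2/2)$. This holds in every $2\times2$ anti-coordination game and for every $\delta\in(0,1]$.
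\end{remark}

\section{Monotone innovative dynamics}\label{sec:innov}

The innovative switch rates constructed in \cite{BCF} need not be monotone in the payoff gain, and they differ between the two strategies. Call a protocol \emph{monotone innovative} if
\[
\rho_{ij}=\varphi(u_j-u_i)
\]
for one continuous nondecreasing function $\varphi\colon\R\to[0,\infty)$ which is positive exactly on $(0,\infty)$. The protocol \eqref{CPC} is an example. By the next theorem, a $2\times2$ anti-coordination game admits a chaotic protocol of this kind if and only if $p\neq\frac12$.

\begin{theorem}\label{thm:innov}
Consider a $2\times2$ anti-coordination game, and put $\bar p=\max\{p,1-p\}$.
\begin{enumerate}[\rm(a)]
\item Let $p=\frac12$. For every monotone innovative protocol and every $\delta>0$ for which \eqref{eq:inout} maps $[0,1]$ into itself, each orbit converges to $p$ or to an orbit of period two. In particular, there are no Li--Yorke pairs.
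\item Let $p\ne\frac12$ and fix $K\in(1,2\bar p)$. For all sufficiently small $\delta$, with $\beta$ determined by \eqref{eq:K}, the dynamics induced by \eqref{CPC} has an expanding trap. So all the conclusions of Proposition~\ref{prop:trap} hold.
\item Let $p\ne\frac12$ and $0<\delta<2-1/\bar p$. For all sufficiently large $\beta$, the dynamics induced by \eqref{CPC} has all periods and is Li--Yorke chaotic, and $p$ is repelling.
\end{enumerate}
\end{theorem}

Parts (b) and (c) concern different ranges of $\beta$. We do not claim observable chaos in (c).

\subsection{Skeleton of the proof of Theorem~\ref{thm:innov}}
For $p=\frac12$, the distance to equilibrium evolves under an interval map which has no orbit of period two. For $p\neq\frac12$, the capped branches of \eqref{CPC} contract by the factor $1-\delta$, whereas those of \eqref{CPI} expand. In the range (b), however, every orbit returns to a steep branch within a time bounded independently of $\delta$, so expansion prevails for small $\delta$. Part (c) follows from (F2). The details are in Appendix~\ref{app:innov}.

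\section{Conclusions and future work}

Chaos in anti-coordination games requires neither a protocol designed for the game nor a large step. It is enough that imitators react strongly to small payoff differences and that their reaction saturates. With two strategies, imitation and innovation differ once the protocol is required to be monotone and the same for both strategies: at the even split only imitation can be chaotic.

Several questions remain. For $m\ge3$ we have not constructed an acip, and we do not know whether Theorem~\ref{thm:main}(b) holds with $\delta_0=1$ in all anti-coordination games. Theorem~\ref{thm:innov} concerns the capped Smith protocol. It does not settle the question in \cite{BCF} about the uncapped Smith and Brown--von Neumann--Nash dynamics in larger games.

\begin{thebibliography}{99}

\bibitem{BYG} S. Banerjee, J. A. Yorke and C. Grebogi, Robust chaos, \emph{Phys. Rev. Lett.} 80 (1998), 3049--3052.

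\bibitem{BCF} J. Bielawski, \L. Cholewa and F. Falniowski, The emergence of chaos in population game dynamics induced by comparisons, arXiv:2412.06037.

\bibitem{BCFMP} J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz and G. Piliouras, Natural invariant measures for chaotic game dynamics: finding order in chaos, arXiv:2607.21805.

\bibitem{BGM} G. I. Bischi, L. Gardini and U. Merlone, Impulsivity in binary choices and the emergence of periodicity, \emph{Discrete Dyn. Nat. Soc.} (2009), Article 407913.

\bibitem{BM} G. I. Bischi and U. Merlone, Global dynamics in binary choice models with social influence, \emph{J. Math. Sociol.} 33 (2009), 277--302.

\bibitem{BGKM} F. Blanchard, E. Glasner, S. Kolyada and A. Maass, On Li--Yorke pairs, \emph{J. Reine Angew. Math.} 547 (2002), 51--68.

\bibitem{CP} Y. K. Cheung and G. Piliouras, Chaos, extremism and optimism: volume analysis of learning in games, arXiv:2005.13996.

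\bibitem{CFMP} T. Chotibut, F. Falniowski, M. Misiurewicz and G. Piliouras, The route to chaos in routing games: when is price of anarchy too optimistic?, arXiv:1906.02486.

\bibitem{Cop} W. A. Coppel, The solution of equations by iteration, \emph{Proc. Cambridge Philos. Soc.} 51 (1955), 41--43.

\bibitem{FM} F. Falniowski and P. Mertikopoulos, On the discrete-time origins of the replicator dynamics: from convergence to instability and chaos, arXiv:2402.09824.

\bibitem{Hel} D. Helbing, A mathematical model for behavioral changes by pair interactions, in \emph{Economic Evolution and Demographic Change}, Springer, 1992, 330--348.

\bibitem{HK} F. Hofbauer and G. Keller, Ergodic properties of invariant measures for piecewise monotonic transformations, \emph{Math. Z.} 180 (1982), 119--140.

\bibitem{LaY} A. Lasota and J. A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, \emph{Trans. Amer. Math. Soc.} 186 (1973), 481--488.

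\bibitem{LY75} T.-Y. Li and J. A. Yorke, Period three implies chaos, \emph{Amer. Math. Monthly} 82 (1975), 985--992.

\bibitem{LY78} T.-Y. Li and J. A. Yorke, Ergodic transformations from an interval into itself, \emph{Trans. Amer. Math. Soc.} 235 (1978), 183--192.

\bibitem{Liv} C. Liverani, Decay of correlations for piecewise expanding maps, \emph{J. Stat. Phys.} 78 (1995), 1111--1129.

\bibitem{Mar} F. R. Marotto, Snap-back repellers imply chaos in $\R^n$, \emph{J. Math. Anal. Appl.} 63 (1978), 199--223.

\bibitem{dMvS} W. de Melo and S. van Strien, \emph{One-Dimensional Dynamics}, Springer, 1993.

\bibitem{MS} M. Misiurewicz and W. Szlenk, Entropy of piecewise monotone mappings, \emph{Studia Math.} 67 (1980), 45--63.

\bibitem{PPP} G. Palaiopanos, I. Panageas and G. Piliouras, Multiplicative weights update with constant step-size in congestion games: convergence, limit cycles and chaos, arXiv:1703.01138.

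\bibitem{San} W. H. Sandholm, \emph{Population Games and Evolutionary Dynamics}, MIT Press, 2010.

\bibitem{Sch} K. H. Schlag, Why imitate, and if so, how? A boundedly rational approach to multi-armed bandits, \emph{J. Econom. Theory} 78 (1998), 130--156.

\bibitem{Smi} M. J. Smith, The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov, \emph{Transportation Sci.} 18 (1984), 245--252.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:y}]
For $v\in T$ we have $v_D=-\langle v,\zeta_D\rangle$. Since $\ker Q$ consists of the constant vectors, $\zeta_D\ne0$ for proper $D$, and $\zeta_{D^c}=-\zeta_D$. For the same reason, the vectors $\zeta_D$ of distinct proper sets are never positive multiples of each other. Let
\[
r_*=\min_{D\text{ proper}}\frac{p_D-g^{-1}(p_D)}{\|\zeta_D\|}>0 .
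\]
Let $E$ attain the minimum, and put $\tau_*=r_*/\|\zeta_E\|$. Then $\|y-p\|=r_*$ and $y_E=g^{-1}(p_E)$. For proper $D\ne E$, the strict Cauchy--Schwarz inequality gives
\[
y_D>p_D-r_*\|\zeta_D\|\ge g^{-1}(p_D).
\]
Applied to singletons, these relations show that $y\in\Xo$. They also prove (i).

For (ii), choose $D'\in\{D,D^c\}$ with $p_{D'}\le\frac12$, and put $s=g^{-1}(p_{D'})$. As $s<p_{D'}\le\frac12$,
\[
y_D-p_D\le r_*\|\zeta_D\|=r_*\|\zeta_{D'}\|\le p_{D'}-s=\delta s(1-s)<\delta p_{D'}(1-p_{D'})=g(p_D)-p_D.\qedhere
\]
\end{proof}

To build the horseshoe we need to know which flows inside a group of strategies can be produced by a suitable choice of payoffs. For nonempty $B\subset\A$, let $T_B$ be the space of vectors in $T$ supported on $B$. Put
\begin{align*}
\Psi_B(x,w)&=\delta\sum_{i<j,\ i,j\in B}x_ix_j\,\sigma(w_i-w_j)(e_i-e_j),\\
\Omega_B&=\{(x,v)\in\Xo\times T_B:\ v_D<\delta x_Dx_{B\setminus D}\text{ whenever }\emptyset\ne D\subsetneq B\}.
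\end{align*}
The set $\Omega_B$ is open in $\Xo\times T_B$.

\begin{lemma}\label{lem:inv}
There is a continuous map $w^B\colon\Omega_B\to T_B$ with $\Psi_B(x,w^B(x,v))=v$.
\end{lemma}

\begin{proof}
The case $|B|=1$ is trivial, so let $|B|\ge2$. The function $H(s)=\int_0^s\sigma$ is convex, equals $s^2/2$ on $[-1,1]$, and satisfies $H(s)\ge|s|-\frac12$. The convex function
\[
h(w)=\delta\sum_{i<j,\ i,j\in B}x_ix_jH(w_i-w_j)-v\cdot w,\qquad w\in T_B,
\]
has Euclidean gradient $\Psi_B(x,w)-v$. So the solutions of $\Psi_B(x,w)=v$ in $T_B$ are exactly its minimizers.

Let $\xi>0$ be the smallest slack in the inequalities defining $\Omega_B$, and put $D_t=\{i\in B:w_i>t\}$. Then
\[
\delta\sum_{i<j,\ i,j\in B}x_ix_j|w_i-w_j|-v\cdot w
=\int_{\min_Bw}^{\max_Bw}\big(\delta x_{D_t}x_{B\setminus D_t}-v_{D_t}\big)\,dt
\ge\xi\big(\max_Bw-\min_Bw\big).
\]
Thus $h(w)\ge\xi(\max_Bw-\min_Bw)-1$, while $h(0)=0$. So minimizers exist, and they are bounded locally uniformly in $(x,v)$.

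At a minimizer, the pairs with $|w_i-w_j|<1$ form a connected graph on $B$. Otherwise two consecutive values of $w$ on $B$ would differ by at least $1$. The set $D$ of strategies above this gap would satisfy $v_D=\Psi_B(x,w)_D=\delta x_Dx_{B\setminus D}$, which is excluded. Hence, near a minimizer, $h$ is the sum of a convex function and a positive definite quadratic form on $T_B$. The minimizer is therefore unique. The resulting map $w^B$ is locally bounded and has a closed graph, so it is continuous.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:horse}]
For large $\beta$ we shall construct continuous maps
\[
R_0\colon U_0\times(U_0\cup U_1)\to U_0,\qquad R_1\colon U_1\times U_0\to U_1
\]
such that
\begin{equation}\label{eq:R}
R_s(x,z)=x\quad\Longrightarrow\quad F(x)=z .
\end{equation}
This suffices. Indeed, with indices taken modulo $n$, the map $(x^t)_t\mapsto(R_{s_t}(x^t,x^{t+1}))_t$ is a continuous self-map of the compact convex set $\prod_{t=0}^{n-1}U_{s_t}$. By Brouwer's theorem it has a fixed point, and by \eqref{eq:R} this is the required orbit.

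\emph{The map $R_0$.} By Lemma~\ref{lem:y}(ii), both $(p,0)$ and $(p,y-p)$ lie in $\Omega_\A$. So for $x$ near $p$, and $z$ near $p$ or $y$, we can define
\[
R_0(x,z)=p+\beta^{-1}Qw^\A(x,z-x).
\]
If $R_0(x,z)=x$, then by \eqref{eq:Q} the vector $\beta u(x)$ differs from $w^\A(x,z-x)$ by a constant vector. Hence $F(x)=x+\Psi_\A(x,\beta u(x))=z$.

\emph{The map $R_1$.} Put
\[
F^E(x)=x+\delta\sum_{i\in E,\ j\notin E}x_ix_j(e_i-e_j),
\]
so that $F^E(x)_E=g(x_E)$. By Lemma~\ref{lem:y}(i), the vector $v=p-F^E(y)$ lies in $T_E\oplus T_{E^c}$. For $\emptyset\neq D\subsetneq E$, the same lemma gives
\[
v_D<g(y_D)-y_D-\delta y_Dy_{E^c}=\delta y_Dy_{E\setminus D}.
\]
For $\emptyset\ne D\subsetneq E^c$, we write $p_D=p_{E\cup D}-p_E$ and obtain
\[
v_D<g(y_E+y_D)-g(y_E)-y_D+\delta y_Dy_E=\delta y_Dy_{E^c\setminus D}.
\]
Let $\pi_B$ be the Euclidean orthogonal projection onto $T_B$. We have shown that $(y,\pi_Bv)\in\Omega_B$ for $B=E$ and for $B=E^c$. So for $(x,z)$ near $(y,p)$ we can define
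\[
w(x,z)=\sum_{B\in\{E,E^c\}}w^B\big(x,\pi_B(z-F^E(x))\big).
\]
This function is continuous and does not depend on $\beta$. Put
\begin{align*}
R_1(x,z)&=p+\tau(x,z)\,\zeta_E+\beta^{-1}Qw(x,z),\\
\tau(x,z)&=\tau_*+\frac{g^{-1}(p_E)-g^{-1}(z_E)+\beta^{-1}(Qw(x,z))_E}{\|\zeta_E\|^2}.
\end{align*}
Since $(\zeta_E)_E=-\|\zeta_E\|^2$, this choice of $\tau$ gives $R_1(x,z)_E=g^{-1}(z_E)$.

\emph{Choice of the balls.} Take $r_1>0$ so small that the closed balls of radius $r_1$ about $p$ and $y$ are disjoint and lie in $\Xo$, and that the formulas above are defined on the corresponding products of these balls. Then $w^\A(x,z-x)$ and $w(x,z)$ are bounded there, independently of $\beta$.

Let $U_1$ have radius $r_1$. As $z\to p$ and $\beta\to\infty$, we have $\tau\to\tau_*$ and $R_1\to y$, uniformly in $x\in U_1$. So we can choose the radius $r_0\le r_1$ of $U_0$ such that, for all large $\beta$, we have $R_1\in U_1$ and $\tau\ge\tau_*/2$ on $U_1\times U_0$. For large $\beta$ the map $R_0$ also takes values in $U_0$.

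It remains to check \eqref{eq:R} for $R_1$. Suppose that $R_1(x,z)=x$. By \eqref{eq:Q}, $\beta u(x)$ equals $\beta\tau\one_E+w(x,z)$ up to a constant vector. Since $\tau\ge\tau_*/2$ and $w$ is bounded, for large $\beta$ we have $\beta(u_i-u_j)\ge1$ whenever $i\in E$ and $j\notin E$. Therefore
\[
F(x)=F^E(x)+\Psi_E(x,w)+\Psi_{E^c}(x,w)=F^E(x)+(\pi_E+\pi_{E^c})(z-F^E(x)).
\]
Finally, $g(x_E)=z_E$, so $z-F^E(x)\in T_E\oplus T_{E^c}$. Hence $F(x)=z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jac}]
Fix a cell $P$. Let $\Gamma$ be the graph on $\A$ whose edges are the pairs with $\beta|u_i-u_j|<1$ on $P$. If $ij$ is an edge, then any other strategy whose payoff lies between $u_i$ and $u_j$ is adjacent to both. So the components $B_1,\dots,B_r$ of $\Gamma$ can be ordered by decreasing payoffs, and this order is the same throughout $P$. Let $S_k(x)=x_{B_1\cup\dots\cup B_k}$, with $S_0=0$. By \eqref{eq:g},
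\begin{equation}\label{eq:S}
S_k(F(x))=g(S_k(x))\qquad(x\in P).
\end{equation}
The common kernel of the $S_k$ in $T$ is $V=T_{B_1}\oplus\dots\oplus T_{B_r}$. Hence $DF(x)$ preserves $V$. Writing $g_k=g'(S_k(x))=1+\delta-2\delta S_k(x)$, we get
\begin{equation}\label{eq:det}
\det DF(x)=\det\big(DF(x)|_V\big)\prod_{k=1}^{r-1}g_k .
\end{equation}

(i) Here $r=m$ and $V=\{0\}$. Relabel the strategies so that $B_k=\{k\}$. Injectivity follows from \eqref{eq:S}. As $g$ is quadratic,
\[
\frac{F_k(x)}{x_k}=\frac{g(S_k)-g(S_{k-1})}{S_k-S_{k-1}}=\frac{g_{k-1}+g_k}2 .
\]
Using $g_0+g_m=2$ and telescoping, we obtain
\begin{align*}
J=\frac{2^m\prod_{k=1}^{m-1}g_k}{\prod_{k=1}^m(g_{k-1}+g_k)}
&=\prod_{k=1}^{m-1}\frac{2g_k(g_0+g_{k+1})}{(g_0+g_k)(g_k+g_{k+1})}\\
&=\prod_{k=1}^{m-1}\left(1+\frac{(g_0-g_k)(g_k-g_{k+1})}{(g_0+g_k)(g_k+g_{k+1})}\right).
\end{align*}
In the last fraction the numerator is $4\delta^2S_kx_{k+1}$, and the denominator is positive and at most $16$. Since $\sum_kS_kx_{k+1}=\sum_{i<j}x_ix_j$, the bound follows.

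(ii) Choose $\eta\in(0,\frac12]$ such that all coordinates are at least $\eta$ on $C$. Differentiating \eqref{eq:F} on $P$ gives
\[
DF(x)=L_0(x)+\delta\beta L(x)M,\qquad L(x)w=\sum_{ij\in\Gamma}x_ix_j(w_i-w_j)(e_i-e_j).
\]
Here $L_0(x)$ is the derivative with the values of $\sigma$ held fixed. So $\|L_0(x)\|\le c_1$, with $c_1$ independent of $\beta$.

Let $L$ be any operator of the same form as $L(x)$, with the weights $x_ix_j$ replaced by numbers in $[\eta^2,1]$. Suppose that $v\in V$ and $LMv=0$. Then $Mv\cdot LMv=0$, so $Mv$ is constant on each $B_k$. Hence $v\cdot Mv=0$, and $v=0$ by (G1). There are finitely many graphs, and the weights range over a compact set. So there is $c_2>0$, independent of $\beta$ and $P$, such that $\|LMv\|\ge c_2\|v\|$ for all such $L$ and all $v\in V$.

Consequently, if $\overline{DF}$ is the average of $DF$ over a segment in $P\cap C$, possibly a single point, then
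\begin{equation}\label{eq:exp}
\|\overline{DF}\,v\|\ge(c_2\delta\beta-c_1)\|v\|\qquad(v\in V).
\end{equation}
Let $\beta$ be so large that $c_2\delta\beta-c_1\ge2$. If $x,x'\in P\cap C$ have the same image, then $x-x'\in V$ by \eqref{eq:S}, and so $x=x'$ by \eqref{eq:exp}.

On $P\cap C$ we have $g_k\ge1-\delta+2\delta\eta\ge2\eta$ for $k<r$, and $x_i/F_i(x)\ge\frac12$. Since $V\neq\{0\}$, \eqref{eq:det} and \eqref{eq:exp} give $J\ge\eta^m(c_2\delta\beta-c_1)$. This exceeds $\Lambda$ for large $\beta$.

(iii) Fix any $C$ as in (ii). The point $p$ lies in the cell whose graph is complete, where $V=T$. By \eqref{eq:exp}, $\|F(x)-p\|\ge2\|x-p\|$ near $p$, so $p$ is repelling.

The homothety $x\mapsto p+\beta(x-p)$ carries the hyperplanes $\beta(u_i-u_j)=\pm1$ to an arrangement in $p+T$ that does not depend on $\beta$. Fix a point in each of its finitely many regions. For large $\beta$ the preimages of all these points lie in $C$, so every cell meets $C$. By (i) and (ii), the polynomial $\det DF$ does not vanish identically on any cell. Its zero sets in the cells, the hyperplanes and $\partial\X$ together form the required closed null set.
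\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abs}]
We use the following consequence of \eqref{eq:F}:
\begin{equation}\label{eq:grow}
F_i(x)\ge(1+\tfrac\delta2)x_i\quad\text{if the strategies $j$ with $\beta(u_i-u_j)\ge1$ have total mass at least $\tfrac34$.}
\end{equation}

\emph{The two special cases.} Adding a constant to a column of $M$ does not change $F$. So the case $m=2$ reduces to the diagonal case, in which $u_i(x)=-\mu_ix_i$ with $\mu_i>0$. Choose $\eta<\min_ip_i$ and $\beta_0$ such that
\[
\big(\eta\max_i\mu_i+\beta_0^{-1}\big)\sum_j\mu_j^{-1}\le\tfrac14 .
\]
If $x_i<\eta$ and $\beta(u_i-u_j)<1$, then $\mu_jx_j<\mu_i\eta+\beta^{-1}$. So \eqref{eq:grow} applies whenever $x_i<\eta$. If $x_i\ge\eta$, then $F_i(x)\ge\eta^2$. Hence $C=\{x\in\X:\min_ix_i\ge\eta^2\}$ is absorbing for every $\delta\in(0,1]$.

\emph{The general case.} Put
\[
W(x)=\tfrac12\|x-p\|^2,\qquad \Theta(x)=\sum_{i<j}x_ix_j\,(u_i-u_j)\,\sigma(u_i-u_j)\ge0 .
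\]
There is $c_3>0$, depending only on the game, with $\|F(x)-x\|\le c_3\delta$. For $\beta\ge1$ we have $s\,\sigma(\beta s)\ge s\,\sigma(s)$ for all $s$, and therefore
\begin{equation}\label{eq:W}
W(F(x))-W(x)=-(F(x)-x)\cdot u(x)+\tfrac12\|F(x)-x\|^2\le-\delta\Theta(x)+\tfrac12c_3^2\delta^2 .
\end{equation}

The zero set $\mathcal R$ of $\Theta$ consists of the states at which all strategies in use earn the same payoff. If $q,q'\in\mathcal R$ have the same support, then $(q-q')\cdot M(q-q')=0$, so $q=q'$. Thus $\mathcal R$ is finite. For $q\in\mathcal R\setminus\{p\}$ we have $(p-q)\cdot u(q)=\|p-q\|^2>0$. So at $q$ some strategy $i(q)$ earns strictly more than the strategies in use.

We can therefore choose $r>0$ and $\beta_0\ge1$, independent of $\delta$, such that the sets $U_q=\{x\in\X:\|x-q\|\le3r\}$, $q\in\mathcal R$, have the following properties. They are disjoint, $C:=U_p$ lies in $\Xo$, and for $q\ne p$ and $\beta\ge\beta_0$ the estimate \eqref{eq:grow} applies to $i(q)$ throughout $U_q$. In particular, no interior orbit stays in $U_q$ forever if $q\neq p$.

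For $0<s\le r$ let $\Theta_s=\min\{\Theta(x):\dist(x,\mathcal R)\ge s\}>0$, and put $\Delta=r\Theta_r/(2c_3)$. Choose $\eta\in(0,r/2)$ such that $|W(x)-W(q)|<\Delta/2$ whenever $q\in\mathcal R$ and $\|x-q\|\le2\eta$. Set
\[
\delta_0=\min\{1,\ \eta/c_3,\ \Theta_\eta/c_3^2\}.
\]
For $\delta\le\delta_0$, \eqref{eq:W} gives
\begin{equation}\label{eq:W2}
W(F(x))\le W(x)-\tfrac12\delta\Theta(x)\quad\text{if }\dist(x,\mathcal R)\ge\eta .
\end{equation}

Let $(x^n)$ be an interior orbit. Call $n$ a \emph{visit} to $q\in\mathcal R$ if $\|x^n-q\|<\eta$. As $W\ge0$, \eqref{eq:W2} shows that there are infinitely many visits. Let $n<n'$ be consecutive visits, to $q$ and $q'$. If the orbit stays in $U_q$ from time $n$ to time $n'$, then $q'=q$.

Otherwise the orbit crosses the shell $r\le\|x-q\|\le3r$ in steps of length at most $c_3\delta<r/2$. So it spends at least $r/(c_3\delta)$ of the times strictly between $n$ and $n'$ in this shell, where $\Theta\ge\Theta_r$. By \eqref{eq:W2}, $W(x^{n'})\le W(x^{n+1})-\Delta$. Since $\|x^{n+1}-q\|\le2\eta$, it follows that $W(q')<W(q)$.

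As $\mathcal R$ is finite, the second alternative occurs only finitely often. So the orbit eventually stays in a single set $U_q$, and necessarily $q=p$.
\end{proof}

\section{Proofs from Section~\ref{sec:two}}\label{app:two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
For $0<x<p$ we have $x<F(x)\le g(x)<p+\delta\omega$. Symmetrically, $p-\delta\omega<F(x)<x$ for $p<x<1$. Hence $F(I)\subset\intr I$, and no orbit jumps over $I$. An interior orbit that never entered $I$ would converge monotonically to an interior fixed point other than $p$, and there is none. So $I$ is absorbing. On $I$ we have $x\ge p^2$ and $1-x\ge(1-p)^2$, so $x(1-x)\ge\omega^2$. We shall also use the bound $|x(1-x)-\omega|\le|x-p|$.

(a) For $x\in(0,1)\setminus\{p\}$, the step $F(x)-x$ is nonzero and points towards $p$. Moreover,
\[
|F(x)-x|\le\delta(\omega+|x-p|)\min\{k|x-p|,1\}\le(K+\delta)|x-p|<2|x-p| .
\]
Thus $|F(x)-p|<|x-p|$. By compactness of $I$, every interior orbit converges to $p$.

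(b) Put $c_l=p-1/k$ and $c_r=p+1/k$. Both points lie in $I$, because $1/k=\delta\omega/K$. In \eqref{eq:logit} the last denominator is positive and at most $A(x)\le1+\delta$. On $I\setminus[c_l,c_r]$ we have $s'=0$ and $s^2=1$, so the ratio is at least
\begin{equation}\label{eq:outer}
1+\frac{\delta^2x(1-x)}{A(x)}\ge\lambda:=1+\frac{\delta^2\omega^2}2 .
\end{equation}
On $(c_l,c_r)$ we have $s'=-k$ and $\delta kx(1-x)\ge K-\delta$. There the ratio is negative, with modulus at least
\[
\Lambda:=\frac{K-1-2\delta}{1+\delta}>1 .
\]
Since $\ell'$ is bounded above and below on $I$, some iterate of $F$ is expanding on $I$ in the original coordinate. So $I$ is an expanding trap.

(c) As $(\delta\omega)^{-2}\ge16$, the hypothesis implies
\[
K>2+3\delta+\frac{2(1+\delta)}{(\delta\omega)^2},
\]
which is equivalent to $\Lambda>\lambda/(\lambda-1)$. Hence (b) applies, and $\theta:=\lambda^{-1}+\Lambda^{-1}<1$.

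The map $F$ increases on $[0,c_l]$, decreases on $[c_l,c_r]$ and increases on $[c_r,1]$. Also $F(c_l)-c_l\ge(K-\delta)/k>2/k$, and likewise $c_r-F(c_r)>2/k$. So the interval
\[
I'=[F(c_r),F(c_l)]=F([c_l,c_r])\subset I
\]
contains $[c_l,c_r]$. Its endpoints are the minimum of $F$ on $[p,1]$ and the maximum of $F$ on $[0,p]$. By the argument of the first paragraph, $I'$ is invariant and absorbing.

Write $|Y|$ for the length of an interval $Y$ in the coordinate $\ell$. If $Y\subset I'$ does not contain $[c_l,c_r]$, then it is the union of at most two intervals, one inside $[c_l,c_r]$ and one outside. Their lengths are at most $|F(Y)|/\Lambda$ and $|F(Y)|/\lambda$ respectively. Hence $|F(Y)|\ge|Y|/\theta$. Since $|I'|$ is finite, some image of any nondegenerate interval $Y\subset I'$ contains $[c_l,c_r]$. The next image is $I'$.

By (F3), $F|_{I'}$ has a unique acip $\mu$, which is mixing and equivalent to Lebesgue measure on $I'$. Then $\mu\times\mu$ is ergodic for $F\times F$ and has support $I'\times I'$. So almost every pair in $I'\times I'$ has a dense orbit in this square, and is therefore a Li--Yorke pair. The claims on $[0,1]$ follow because $I'$ is invariant and absorbing, and preimages of null sets under $F$ and $F\times F$ are null.
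\end{proof}

\section{Proofs from Section~\ref{sec:innov}}\label{app:innov}

\begin{proof}[Proof of Theorem~\ref{thm:innov}]
(a) In the coordinate $y=x-\frac12$ the dynamics is
\[
y\mapsto y-\sgn(y)\,h(|y|),\qquad h(s)=\delta(\tfrac12+s)\varphi(\kappa s).
\]
The function $h$ is continuous and strictly increasing, and $h(0)=0$. Thus $|y|$ evolves under the self-map $f(s)=|s-h(s)|$ of $[0,\frac12]$.

Suppose that $f(s)=s'>s$. Then $h(s)=s+s'$, so $h(s')>s+s'$ and $f(s')=h(s')-s'>s$. Hence $f$ has no orbit of period two. By (F2), $|y|$ converges along every orbit to a fixed point $s$ of $f$. If $s>0$, then $h(s)=2s$, so the sign of $y$ eventually alternates and the orbit converges to the cycle $\{\frac12\pm s\}$. In all cases the even and the odd iterates converge, which excludes Li--Yorke pairs.

For (b) and (c), relabel the strategies so that $p<\frac12$. Put $y=\beta\kappa(x-p)$, $\alpha=K/(1-p)$ and $\gamma=K/p$. The state space becomes $[-\alpha/\delta,\gamma/\delta]$, and the dynamics induced by \eqref{CPC} becomes
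\[
G(y)=\begin{cases}
(1-\delta)y+\gamma,& y\le-1,\\
(1-\gamma)y+\delta y^2,& -1\le y\le0,\\
(1-\alpha)y-\delta y^2,& 0\le y\le1,\\
(1-\delta)y-\alpha,& y\ge1.
\end{cases}
\]

(b) Here $1<\alpha<2$ and $(\alpha-1)(\gamma-1)=1+K(K-1)/\omega>1$. In particular $\gamma>2$. Let $\delta$ be so small that
\[
\delta<2-\alpha\qquad\text{and}\qquad\lambda:=(\alpha-1)(\gamma-1)(1-\delta)^{\gamma}>1 .
\]
The map $G$ decreases on $[-1,1]$ and increases on the other two branches. Therefore
\begin{align*}
y<G(y)&\le G(-1)=\gamma-1+\delta<\gamma&&\text{for }y<0,\\
y>G(y)&\ge G(1)=1-\alpha-\delta>-1&&\text{for }y>0 .
\end{align*}
As in Appendix~\ref{app:two}, the interval $I=[-1,\gamma]$ is absorbing and $G(I)\subset\intr I$. It lies in the interior of the state space.

On $(1,\gamma]$ the slope is $1-\delta$ and $G(y)<y-1$, so an orbit spends fewer than $\gamma$ consecutive periods there. On $(0,1)$ we have $|G'|\ge\alpha-1$, and $G$ maps $(0,1]$ into $(-1,0)$. On $(-1,0)$ we have $|G'|\ge\gamma-1$.

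So every orbit in $I$ reaches $[-1,0]$, and then returns to it, within $\gamma+2$ periods. If the orbit avoids the break points, then from one visit to the next the modulus of the derivative is multiplied by at least $\lambda$. The initial and final parts of an orbit segment contribute factors bounded below by a positive constant. Hence, for large $N$, $\inf|(G^N)'|>1$ on $I$ outside a finite set. So $I$ is an expanding trap.

(c) The bound on $\delta$ says that $\gamma/\alpha=(1-p)/p>1/(1-\delta)$. Both $\alpha$ and $\gamma$ are proportional to $\beta$. So for large $\beta$ we have $\alpha>2$ and $(1+\alpha)/(1-\delta)<\gamma-1$.

The one-sided slopes $1-\alpha$ and $1-\gamma$ at $0$ are then below $-1$, so $p$ is repelling. Since $G(1)<-1$, there is $y_1\in(0,1)$ with $G(y_1)=-1$. The point $y_0=(y_1+\alpha)/(1-\delta)$ lies in $(1,\gamma-1)$, and
\[
G^3(y_0)=\gamma-1+\delta>y_0>G(y_0)=y_1>G^2(y_0)=-1 .
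\]
By (F2), all periods occur and the dynamics is Li--Yorke chaotic.
\end{proof}

\end{document}
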